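# Evidence and Trust in Bijection

Claude

*Autonomous unpublished manuscript*

**A Short Proof by Pointwise Comparison**

Wang and Singh map evidence, given as amounts of positive and negative experience, to a trust report consisting of belief, disbelief, and uncertainty. Their map measures certainty by the total variation distance between a beta posterior and the uniform prior. Their main theorem states that the map is a bijection. Its proof rests on differentiating an integral with moving limits and on eight auxiliary lemmas.

This paper gives a short, self-contained proof. Uncertainty is the area under the posterior density capped at height 1, and the capped density does not increase *at any point* as evidence grows in a fixed proportion. For all nonnegative real evidence with a positive total, including unanimous evidence, we show that (1) for a fixed proportion of positive evidence, certainty increases strictly and continuously from 0 to 1, and hence (2) the map is a bijection onto the trust reports with uncertainty strictly between 0 and 1. By a separate argument, we also prove their companion theorem that (3) for a fixed total, certainty decreases strictly with conflict.

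Categories and Subject Descriptors: I.2.11 [**Artificial Intelligence**]: Distributed Artificial Intelligence—*Multiagent systems*

General Terms: Theory

Additional Key Words and Phrases: Certainty, beta distribution, total variation distance

## 1. INTRODUCTION

Suppose Alice wishes to combine several reports about Bob. In the model of Wang and Singh [2007; 2010], she discounts each report according to her trust in its source, converts the reports to evidence, adds the evidence, and converts the sum back to a report. This procedure is well defined because each report comes from exactly one body of evidence.

### 1.1 What Is to Be Proved?

We take this bijection, Theorem 3 of Wang and Singh [2010], as their main theorem. Its substance is that certainty increases strictly with the amount of evidence (their Theorem 1) and takes every value between 0 and 1. We prove all of this without using any of their lemmas. The only tools are Bernoulli's inequality, the monotone and bounded convergence theorems, and the intermediate value theorem.

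Their Theorem 2 concerns conflict and plays no part in the bijection. We prove it too, so that all three of their structural theorems are covered. Our Theorems 1–3 are numbered to match theirs.

### 1.2 Scope and Organization

Section 2 explains the idea on an example, and Section 3 states the model. Sections 4.1 and 4.3 contain the entire proof of the main theorem. Section 4.2 states the theorem on conflict, which is proved in the appendix. Section 5 compares our proof with earlier ones, and Section 6 considers extensions.

## 2. MOTIVATING A POINTWISE PROOF

After one good experience with Bob, Alice's posterior density for the probability of a good outcome is $2x$. After two, it is $3x^2$. Neither density lies below the other everywhere, since both have integral 1. This is why earlier arguments locate crossing points and compare areas.

However, the two densities cross at height $4/3$. If we cap both at height 1, the crossing disappears:

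$$\min(1,3x^2)\le \min(1,2x)\qquad\text{for all }x\in(0,1).$$

The area under the capped density is exactly Alice's uncertainty. The same thing happens for every proportion of positive evidence, and it gives the proof two advantages.

—*Monotonicity* follows from an inequality between integrands, so no crossing point has to be found.

—*Continuity and limits* follow from pointwise convergence, because the integrand stays in $[0,1]$. No tail estimate or value of a beta integral is needed.

## 3. MODELING CERTAINTY

The definitions in this section are those of Wang and Singh [2010], who build on Jøsang [2001]. Densities are functions on the open interval $(0,1)$. An integral with no stated domain is over that interval.

### 3.1 Evidence and Trust Spaces

DEFINITION 1. *The evidence space and the trust space are*

$$E=\{\langle r,s\rangle \mid r\ge0,\ s\ge0,\ r+s>0\},$$

$$T=\{\langle b,d,u\rangle\mid b\ge0,\ d\ge0,\ b+d>0,\ u>0,\ b+d+u=1\}.$$

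Here $r$ and $s$ are real numbers. We write $t=r+s$ for the total evidence and $\alpha=r/t\in[0,1]$ for its positive proportion. The *conflict* in the evidence is $\min(\alpha,1-\alpha)$.

### 3.2 From Evidence to Trust

DEFINITION 2. *The posterior density and the certainty of $\langle r,s\rangle$ are*

$$f(x)=\frac{x^r(1-x)^s}{\int y^r(1-y)^s\,dy},\qquad c=\frac12\int|f-1|.$$

*The trust report of $\langle r,s\rangle$ is $Z(r,s)=\langle \alpha c,\ (1-\alpha)c,\ 1-c\rangle$.*

We write $c(t)$ when $\alpha$ is fixed and $c(\alpha)$ when $t$ is fixed, and likewise for the uncertainty $u=1-c$. The formulas for $f$ and $c$ also make sense at $t=0$.

### 3.3 Uncertainty as an Area

Since $\min(1,f)=\frac12(1+f-|f-1|)$ and $\int f=1$, we have the standard identity

$$u=\int\min(1,f). \tag{1}$$

## 4. PROPERTIES OF CERTAINTY

### 4.1 Growing Evidence with Fixed Conflict

We first let Alice's evidence grow while its positive proportion stays the same.

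THEOREM 1. *Fix $\alpha\in[0,1]$. Then $c(t)$ is continuous and strictly increasing on $(0,\infty)$. It tends to $0$ as $t\to0$ and to $1$ as $t\to\infty$.*

**Proof:** Let $h(x)=x^\alpha(1-x)^{1-\alpha}$, so that $0<h\le1$ and the posterior density is $f_t=h^t/\int h^t$. Since $h'(x)/h(x)=(\alpha-x)/(x(1-x))$, no point $x\ne\alpha$ maximizes $h$.

(1) *Monotonicity.* Let $t>0$ and $\lambda>1$. Integrating Bernoulli's inequality $f_t^\lambda\ge1+\lambda(f_t-1)$ gives $\int f_t^\lambda\ge1$. Hence $f_{\lambda t}=f_t^\lambda/\int f_t^\lambda\le f_t^\lambda$, and so

$$\min(1,f_{\lambda t})\ \le\ \min(1,f_t)^\lambda\ \le\ \min(1,f_t). \tag{2}$$

The second inequality is strict where $0<f_t<1$. That set is open and nonempty, because $f_t$ is positive, continuous, and nonconstant with integral 1. Integrating gives $u(\lambda t)<u(t)$.

(2) *Continuity.* By bounded convergence, $\int h^t$ is continuous in $t\ge0$, and hence so is $f_t(x)$ for each $x$. By bounded convergence in Equation (1), so is $u(t)$. Since $f_0=1$, we have $u(0)=1$.

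(3) *Limit.* Let $x\ne\alpha$. Then $h(y)>h(x)$ for all $y$ in some open interval. Monotone convergence on that interval gives

$$\frac1{f_t(x)}=\int\left(\frac{h(y)}{h(x)}\right)^{t}dy\ \longrightarrow\ \infty\qquad(t\to\infty).$$

Thus $f_t(x)\to0$ for every $x\ne\alpha$, and bounded convergence in Equation (1) gives $u(t)\to0$. $\square$

### 4.2 Growing Conflict with Fixed Evidence

Next we hold the total fixed and vary how it is divided. The bijection does not depend on this result.

THEOREM 2. *Fix $t>0$. Then $c(\alpha)$ is strictly decreasing on $[0,\frac12]$ and strictly increasing on $[\frac12,1]$.*

**Proof sketch:** Increasing $\alpha$ reweights $f$ according to the log-odds $\ln\frac{x}{1-x}$. For $\frac12<\alpha<1$, the average log-odds over the interval $\{f>y\}$ increases with the height $y$ (Lemma 4). It follows that the reweighting moves mass out of the region $\{f<1\}$, which lowers $u$. The full proof is in the appendix. $\square$

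### 4.3 The Bijection

Alice can read $\alpha$ directly from a report, and Theorem 1 lets her recover $t$.

THEOREM 3. *The map $Z$ is a bijection from $E$ onto $T$.*

**Proof:** The coordinates $(\alpha,t)$ identify $E$ with $[0,1]\times(0,\infty)$. The coordinates $\left(\frac b{b+d},\,b+d\right)$ identify $T$ with $[0,1]\times(0,1)$. In these coordinates, $Z$ sends $(\alpha,t)$ to $(\alpha,c(t))$. For each $\alpha$, Theorem 1 and the intermediate value theorem show that $t\mapsto c(t)$ is a bijection from $(0,\infty)$ onto $(0,1)$. $\square$

## 5. LITERATURE

Two lines of work bear on these proofs, one on trust and one on the comparison of densities.

### 5.1 Literature on Certainty

The model and the three theorems are due to Wang and Singh [2007; 2010]. Our comparison refers to the manuscript version of the 2010 article. To prove monotonicity, they locate the two points where $f=1$, differentiate the integral between them, and split the resulting double integral into positive parts and a part that vanishes by symmetry. To prove that certainty tends to 1, they evaluate a beta integral, find its exponential rate, show that the two crossing points merge, and estimate the tails by a binomial expansion (their Lemmas 7–11).

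Inequality (2) replaces the first of these arguments, and Step 3 replaces the second. Moreover, two crossing points exist only when $r,s>0$, and some of their lemmas take $r$ to be an integer. Our proof treats all of $E$ at once.

Li *et al.* [2020] adapt the certainty measure to preferences with three outcomes. They too argue for monotonicity through crossing points and differentiation. For the effect of conflict, both they and Wang and Singh propose differentiating and determining the sign, but neither text carries out the sign calculation. Our appendix follows their first step and supplies that calculation.

### 5.2 Literature on Comparing Densities

The principle that higher normalized powers are more concentrated is classical. For vectors, it follows from the majorization results of Marshall *et al.* [1967]. Volodina *et al.* [2020, Lemma 2.3] show that beta densities with a common interior mode are ordered by majorization, by examining the two points where the densities cross. Their lemma implies weak monotonicity of $c(t)$ for $0<\alpha<1$. One can also obtain monotonicity by writing total variation distance as a maximum over events and applying the stochastic ordering of families with monotone likelihood ratio [Lehmann 1955].

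These are the shortest routes we know from earlier results. Each needs an ordering theorem that compares integrals, and must then be supplemented with strictness, continuity, and the limits. Majorization is a stronger conclusion than ours, since it compares the areas above every height. Certainty involves only height 1, where the comparison already holds pointwise and no ordering theorem is needed.

Equation (1) is a familiar form of Scheffé's identity [Tsybakov 2009, Section 2.4], and Step 3 is the usual Laplace-type concentration argument. Our contribution to the main theorem is to apply inequality (2) and organize the whole proof around the capped density. We know of no earlier proof along these lines, although so elementary an inequality may well have been noticed in other settings.

## 6. DISCUSSION

### 6.1 Conclusions

The bijection between evidence and trust follows from three facts about the capped posterior density for a fixed proportion of positive evidence. It is pointwise nonincreasing in the total evidence, it varies continuously from the constant 1, and it tends to 0 away from the mode.

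### 6.2 Directions

Wang and Singh ask about other priors and about events with more than two outcomes. Suppose certainty is taken to be the total variation distance between posterior and prior, and all integrals are taken against the prior. The proof of Theorem 1 then applies to any positive, bounded, measurable $h$ such that, for almost every $x$, the set $\{y\mid h(y)>h(x)\}$ has positive prior probability. Our proof of Theorem 2 relies on the uniform prior and on binary outcomes, and we leave its extension open.

## REFERENCES

JØSANG, A. 2001. A logic for uncertain probabilities. *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems 9*, 279–311.

LEHMANN, E. L. 1955. Ordered families of distributions. *Annals of Mathematical Statistics 26*, 399–419.

LI, L., XUE, M., CHEN, H., AND WU, X. 2020. Trustworthy preference completion in social choice. arXiv:2012.07228.

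MARSHALL, A. W., OLKIN, I., AND PROSCHAN, F. 1967. Monotonicity of ratios of means and other applications of majorization. In *Inequalities*. Academic Press, New York, 177–190.

TSYBAKOV, A. B. 2009. *Introduction to Nonparametric Estimation*. Springer, New York.

VOLODINA, V., SONENBERG, N., WHEATCROFT, E., AND WYNN, H. 2020. Majorisation as a theory for uncertainty. arXiv:2007.10725.

WANG, Y. AND SINGH, M. P. 2007. Formal trust model for multiagent systems. In *Proceedings of the 20th International Joint Conference on Artificial Intelligence (IJCAI)*. 1551–1556.

WANG, Y. AND SINGH, M. P. 2010. Evidence-based trust: A mathematical model geared for multiagent systems. *ACM Transactions on Autonomous and Adaptive Systems 5*, 4.

## A. AN AUXILIARY LEMMA AND THE PROOF OF THEOREM 2

Let $\ell(x)=\ln\frac{x}{1-x}$, which is integrable on $(0,1)$. When $r,s>0$, the density $f$ rises strictly from 0 to its maximum $M=f(\alpha)>1$ and then falls strictly to 0. For $0<y<M$, the set $\{f>y\}$ is therefore an interval $(A,B)$ with $0<A<B<1$ and $f(A)=f(B)=y$. Write

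$$w(y)=B-A,\qquad L(y)=\frac1{w(y)}\int_A^B\ell(x)\,dx.$$

LEMMA 4. *If $r>s>0$, then $L$ is strictly increasing on $(0,M)$.*

**Proof:** The equation $f(A)=f(B)$ says that $r\ln\frac BA=s\ln\frac{1-A}{1-B}$. Hence there is a $z>0$ with

$$\frac BA=e^{2sz},\qquad \frac{1-A}{1-B}=e^{2rz}.$$

As $y$ increases, $A$ increases and $B$ decreases, so $z$ strictly decreases.

Fix $y$ and put $v(q)=1/(e^{2qz}-1)$. Then $A/w=v(s)$ and $(1-B)/w=v(r)$. Let $G(v)=\int_v^{v+1}\ln\xi\,d\xi$. Substituting $x=w\xi$ shows that the average of $\ln x$ over $(A,B)$ is $\ln w+G(v(s))$. Substituting $1-x=w\xi$ shows that the average of $\ln(1-x)$ is $\ln w+G(v(r))$. Now

$$G'(v(q))=\ln\left(1+\frac1{v(q)}\right)=2qz,\qquad v'(q)=-\frac{z}{2\sinh^2(qz)}.$$

Therefore

$$L(y)=G(v(s))-G(v(r))=\int_s^r\left(\frac{qz}{\sinh(qz)}\right)^2\frac{dq}{q}.$$

The power series of $(\sinh\xi)/\xi$ shows that it is strictly increasing for $\xi>0$. Since $r>s$, the last integral is strictly decreasing in $z$, and hence strictly increasing in $y$. $\square$

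**Proof of Theorem 2:** The substitution $x\mapsto1-x$ gives $u(\alpha)=u(1-\alpha)$. Bounded convergence shows, as in Step 2 of Theorem 1, that $u$ is continuous on $[0,1]$. It thus suffices to prove that $u'(\alpha)<0$ for $\frac12<\alpha<1$, that is, for $r>s>0$.

(1) *The derivative.* The numerator $x^{t\alpha}(1-x)^{t(1-\alpha)}$ of $f$ is at most 1, and its derivative in $\alpha$ is at most $t|\ell(x)|$ in absolute value. The denominator is at least $\int x^t(1-x)^t\,dx>0$. So we may differentiate the denominator under the integral sign, obtaining

$$\frac{\partial f}{\partial\alpha}=t(\ell-m)f,\qquad\text{where } m=\int\ell f.$$

The same bounds give $|\partial f/\partial\alpha|\le C(1+|\ell|)$, with $C$ depending only on $t$. The function $\min(1,\cdot)$ is 1-Lipschitz, and $f=1$ at only two points. Dominated convergence for the difference quotients in Equation (1) therefore gives

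$$u'(\alpha)=t\int_{\{f<1\}}(\ell-m)f. \tag{3}$$

(2) *Its sign.* Let $g=\ell-L(1)$. Then $\int_{\{f>y\}}g=w(y)\,(L(y)-L(1))$, and in particular $\int_{\{f>1\}}g=0$. Fubini's theorem and Lemma 4 now give

$$J_-:=\int_{\{f<1\}}gf=\int g\,\min(1,f)=\int_0^1w(y)\,(L(y)-L(1))\,dy<0,$$

$$J_+:=\int_{\{f>1\}}gf=\int g\,\max(f-1,0)=\int_1^Mw(y)\,(L(y)-L(1))\,dy>0.$$

Since $J_-+J_+=m-L(1)$, we have $\ell-m=g-(J_-+J_+)$. Let $p=\int_{\{f<1\}}f$, so that $0<p<1$. Equation (3) becomes

$$u'(\alpha)=t\,\bigl((1-p)J_--pJ_+\bigr)<0. \qquad\square$$
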